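# On the leading eigenvector of Tyler's shape estimator in the single-spike model: phase transitions in all dimensions $p<n$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the leading eigenvector of Tyler's M-estimator, computed from $n$ observations of a centered $p$-variate elliptical distribution with scatter matrix $I_p+\delta_n\theta_1\theta_1'$. For fixed $p$, Paindaveine and Verdebout determined its limiting behavior when the eigengap $\delta_n$ may vanish. We allow every sequence of dimensions $2\le p<n$. When $p\to\infty$, we find an explicit threshold $\delta_n^*$. If $\liminf\delta_n/\delta_n^*>1$, the components of the eigenvector orthogonal to $\theta_1$ are asymptotically normal, and the fixed-dimensional variance factor $1+2/p$ becomes $(1+2/p)(1+2/(n-p))$. If $\limsup\delta_n/\delta_n^*<1$, the whole eigenvector is asymptotically angular Gaussian in total variation. The nature of the transition depends on $(n-p)/\log n$. If this ratio is asymptotically at least $2/(1-\log2)$, then $\delta_n^*\sim\sqrt{p/n}$ and the transition is continuous. If it is asymptotically smaller, then the threshold is larger and the overlap with $\theta_1$ jumps, with a probability given by a Gumbel law. We deduce necessary and sufficient conditions for consistency and for asymptotic uniformity, valid for all sequences $(p_n,\delta_n)$.

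## 1 Introduction

Principal component analysis of heavy-tailed data is usually set in the elliptical model. A centered elliptical $p$-vector with no atom at the origin can be written as
$$X=R\,\Sigma^{1/2}U,\tag{1}$$
where $U$ is uniform on the unit sphere and $R>0$ is independent of $U$. The scatter matrix $\Sigma$ is identified up to a positive factor, which is enough to define its eigenvectors. These can be estimated through the shape estimator of Tyler [20], whose distribution does not involve that of $R$.

We consider triangular arrays in which $X_{n1},\dots,X_{nn}$ are independent copies of (1), with an arbitrary radial law and with
$$\Sigma_n=I_p+\delta_n\theta_1\theta_1',\qquad \delta_n>0,\quad\|\theta_1\|=1 .\tag{2}$$
The object of interest is the leading eigenvector $\hat\theta_{n1}$ of Tyler's estimator. For fixed $p$, and for $\delta_n$ constant or tending to zero, Paindaveine and Verdebout [17, Theorem 1] obtained its limit laws (our $\delta_n$ is their $\delta_n\xi$). It is asymptotically normal if $\sqrt n\delta_n\to\infty$. It converges to the leading eigenvector of a spiked Gaussian matrix if $\sqrt n\delta_n$ is constant, and to a uniform vector if $\sqrt n\delta_n\to0$. The associated testing problems were treated in [15, 16].

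In growing dimension, [10, 11] showed that Tyler's estimator behaves like a Gaussian sample covariance matrix when $p/n\to0$, and [23] did so when $p/n$ has a limit in $(0,1)$. Optimal operator norm bounds are given in [14] for $n$ exceeding a large multiple of $p$. In spiked models, [8] analyzed Maronna's estimators, while [21] and [22] built tests from the spatial sign covariance matrix and from a one-step Tyler update, respectively. For sample covariance matrices, the transition at $\delta_n=\sqrt{p/n}$ goes back to [2, 18], and [5, Theorem 2.20] gives a chi-square limit for subcritical overlaps when $\log p\asymp\log n$. For sample covariance matrices with independent random weights, Gumbel extreme eigenvalues appear in [9] and discontinuous transitions in [6].

In this paper $p=p_n$ is any sequence with $2\le p<n$, which is the whole range where Tyler's estimator is uniquely defined. When $p/n$ stays away from one, the limit of the angle between $\hat\theta_{n1}$ and $\theta_1$ above the threshold is essentially a consequence of [10, 23] and of the theory of spiked matrices. Two other parts of our description do not follow from these works.

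- We cover $p/n\to1$, down to $n=p+1$. In this range Tyler's eigenvector can differ sharply from its Gaussian counterpart. Its variance acquires the factor $1+2/(n-p)$. If $n-p$ is asymptotically less than about $6.52\log n$, the threshold moves and the transition becomes discontinuous. We locate this transition and find the limit law in its critical window.
- Whenever $p\to\infty$, we obtain the law of $\hat\theta_{n1}$ below the threshold, in total variation. There the overlap with $\theta_1$ tends to zero, and its law depends on the eigenvalues at the edge of the spectrum more finely than the operator norm approximations above can detect.

Section 2 gives a finite-sample representation of $\hat\theta_{n1}$ and studies the random threshold that governs it. Section 3 contains the main theorem and its consequences, and Section 4 works out three examples. All proofs are in the appendix.

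We write $q=n-p$ and $\gamma=p/n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $d_{\rm TV}$ the total variation distance between the laws of two random elements, and $\to_{\mathcal D}$ and $\to_{\rm P}$ convergence in distribution and in probability. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The sign of $\hat\theta_{n1}$ is fixed by $\theta_1'\hat\theta_{n1}\ge0$, and $\alpha_n\in[0,\pi/2]$ is defined by $\cos\alpha_n=\theta_1'\hat\theta_{n1}$.

## 2 Tyler's estimator of shape in arbitrary dimension

Tyler's estimator is the positive definite solution, with determinant one, of
$$\hat V_n=\frac pn\sum_{i=1}^n\frac{X_{ni}X_{ni}'}{X_{ni}'\hat V_n^{-1}X_{ni}} .\tag{3}$$
For $n>p$ observations in general position, (3) has a solution, unique up to a positive factor [13]. The matrix $W_n:=\Sigma_n^{-1/2}\hat V_n\Sigma_n^{-1/2}$ solves (3) for the spherical sample $\Sigma_n^{-1/2}X_{ni}$. Up to scale, its law therefore depends only on $n$ and $p$.

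Let $\mu_1>\dots>\mu_p$ be the eigenvalues of $W_n$, and let $\omega_j$ be the squared inner product of $\theta_1$ with the $j$th unit eigenvector. Put
$$f_j(\lambda):=\frac{\mu_j}{\lambda-\mu_j},\qquad T_n:=\Big(\frac1p\sum_{j=2}^pf_j(\mu_1)\Big)^{-1}.$$
The variable $T_n$ will act as a random threshold for $\delta_n$.

**Proposition 1** *Let $2\le p<n$ and $\delta_n>0$.*

*(i) We have $\hat\theta_{n1}=(\cos\alpha_n)\theta_1+(\sin\alpha_n)U_n$, where $U_n$ is uniform on the unit sphere of $\theta_1^\perp$ and independent of $\alpha_n$. The vector $(\omega_j)$ is independent of $(\mu_j)$ and is distributed as $(N_j^2/\sum_kN_k^2)$, with $N_1,\dots,N_p$ independent standard normal variables.*

*(ii) If $\hat\lambda$ is the unique root in $(\mu_1,\infty)$ of*
$$\sum_{j=1}^p\omega_j\,\delta_nf_j(\hat\lambda)=1,\tag{4}$$
*then*
$$(1+\delta_n)\tan^2\alpha_n=\sum_{j=1}^p\omega_j\{\delta_nf_j(\hat\lambda)\}^2-1 .\tag{5}$$
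*For fixed $(\mu_j)$ and $(\omega_j)$, the angle $\alpha_n$ is a decreasing function of $\delta_n$.*

*(iii) We have ${\rm E}[1/T_n]\le\sqrt{n/p}+1/p$.*

Part (ii) is a form of the secular equation for rank-one perturbations, as used in [4]. Part (iii) comes from an integration by parts of Stein–Haff type [12]. When $q$ is large it is asymptotically an equality, and this gives all the control of the spectral edge that we need.

To describe $T_n$, let $\tau_n$ be the upper $1/n$ quantile of $\chi^2_q/q$, and set
$$\delta_n^*:=\sqrt{p/n}\,\max(1,\tau_n-1),\qquad b_n:=\frac q2\Big(1-\frac1{\tau_n}\Big),\qquad c_*:=\frac2{1-\log2}\approx6.52 .\tag{6}$$
If $q/\log n\to c\in(0,\infty)$, then $\tau_n$ tends to the root $\tau>1$ of $\tau-1-\log\tau=2/c$. This root exceeds $2$ exactly when $c<c_*$. If $c=\infty$ then $\tau_n\to1$, and if $c=0$ then $\tau_n\sim2(\log n)/q$; see Lemma 1.

**Proposition 2** *Assume that $p<n$ and $p\to\infty$.*

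*(i) We have $T_n/\delta_n^*\to_{\rm P}1$ and $\delta_n^*f_2(\mu_1)=o_{\rm P}(p)$.*

*(ii) If $\limsup q/\log n<c_*$, then ${\rm P}[b_n(T_n-\delta_n^*)\le x]\to\exp(-e^{-x-1})$ for every real $x$.*

The chi-square quantile arises from a duality between samples of size $n$ in dimensions $p$ and $n-p$, known in frame theory as Naimark complementation [7]. When $q=o(n)$, it shows that the weights given by (3) to a standard Gaussian sample are nearly proportional to independent $\chi_q^2/q$ variables. If the largest weight exceeds twice the average, it creates a spurious eigenvalue that competes with the spike.

## 3 Asymptotic behavior of Tyler's leading eigenvector in arbitrary dimension

The following theorem is our main result.

**Theorem 1** *Consider model (1)–(2), with arbitrary sequences $2\le p<n$ and $\delta_n>0$.*

*(i) Assume that $\delta_n/\delta_n^*\to\infty$, or that $p\to\infty$ and $\liminf\delta_n/\delta_n^*>1$. Put*
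$$\sigma_n^2:=\Big(1+\frac2p\Big)\Big(1+\frac2{n-p}\Big)\frac{1+\delta_n}{n\delta_n^2-p}.$$
*For any fixed $k$ and any deterministic $p\times k$ matrices $B_n$ with $B_n'B_n=I_k$ and $B_n'\theta_1=0$,*
$$\frac{B_n'\hat\theta_{n1}}{\sigma_n\cos\alpha_n}\to_{\mathcal D}\mathcal N(0,I_k).$$
*If $p\to\infty$, then also $\tan^2\alpha_n/(p\sigma_n^2)\to_{\rm P}1$.*

*(ii) Assume that $p\to\infty$ and $\limsup\delta_n/\delta_n^*<1$. Put*
$$\beta_n:=\frac{1+\delta_n}{(1-\delta_n/\delta_n^*)^2},$$
*and let $\Gamma_n\sim\mathcal N(0,I_p+(\beta_n-1)\theta_1\theta_1')$. Then*
$$d_{\rm TV}\Big(\hat\theta_{n1},\ {\rm sign}(\theta_1'\Gamma_n)\frac{\Gamma_n}{\|\Gamma_n\|}\Big)\to0 .$$
*In particular, $(p/\beta_n)\cos^2\alpha_n\to_{\mathcal D}\chi_1^2$.*

*(iii) Assume that $p\to\infty$, $\liminf(n-p)/\log n\ge c_*$ and $\delta_n/\delta_n^*\to1$. Then $\cos\alpha_n\to_{\rm P}0$.*

*(iv) Assume that $\limsup(n-p)/\log n<c_*$ and $b_n(\delta_n-\delta_n^*)\to x\in[-\infty,\infty]$. Then*
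$$\cos^2\alpha_n=\Big(1-\frac1{\delta_n}\Big)\mathbb 1[\delta_n>T_n]+o_{\rm P}(1),\qquad{\rm P}[\delta_n>T_n]\to\exp(-e^{-x-1}).$$

For fixed $p$, Part (i) gives back Theorem 1(i)–(ii) of [17]. It shows that the factor $1+2/p$ found there is one half of an expression symmetric in $p$ and $n-p$.

Part (ii) says that, below the threshold, $\hat\theta_{n1}$ is distributed like the direction of a single observation from (2) with spike $\beta_n-1$. It is the high-dimensional counterpart of the two inconsistent regimes in [17].

Parts (iii) and (iv) describe two different transitions. In (iii), the threshold is asymptotically $\sqrt{p/n}$ and the overlap leaves zero continuously. We do not determine its finer scale at this point; see [3] for that question in Gaussian ensembles. In (iv), $\liminf\delta_n^*>1$, so the overlap jumps by an amount bounded away from zero. The jump takes place in a window of width of order $1/(n-p)$.

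Together with the fixed-dimensional result of [17], Theorem 1 yields two criteria that require no assumption on the sequences involved.

**Corollary 1** *Consider model (1)–(2), with arbitrary sequences $2\le p<n$ and $\delta_n>0$.*

*(i) $\|\hat\theta_{n1}-\theta_1\|\to_{\rm P}0$ if and only if $\sqrt{n/p}\,\delta_n\to\infty$ and $(n-p)(\delta_n-\delta_n^*)\to+\infty$.*

*(ii) The total variation distance between the law of $\hat\theta_{n1}$ and the uniform law on $\{v:\|v\|=1,\ \theta_1'v\ge0\}$ tends to zero if and only if $\sqrt{n/p}\,\delta_n\to0$.*

## 4 Illustration

We evaluate Theorem 1 in three cases.

First, let $p\to\infty$, $p/n\to\gamma_0\in[0,1)$ and $\delta_n=d\sqrt{p/n}$. Then
$$\cos^2\alpha_n\to_{\rm P}\frac{d^2-1}{d^2+d\sqrt{\gamma_0}}\quad(d\ge1),\qquad p\cos^2\alpha_n\to_{\mathcal D}\frac{1+d\sqrt{\gamma_0}}{(1-d)^2}\,\chi_1^2\quad(d<1).$$
These limits hold however slowly $p$ diverges.

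Second, let $n-p\sim c\log n$ with $c=2/(2-\log3)\approx2.22$, so that $\tau_n\to3$ and $\delta_n^*\to2$. For a constant $\delta_n=\delta$, the squared overlap tends to $0$ if $\delta<2$ and to $1-1/\delta>1/2$ if $\delta>2$. For the Gaussian sample covariance matrix, the limit is $1-1/\delta$ for every $\delta>1$ [5].

Third, let $p=n-2$. Then $\tau_n=\log n$ and $b_n\to1$, so that every bounded spike gives $\cos\alpha_n\to_{\rm P}0$. For $\delta_n=\log n+y$, the squared overlap converges to a Bernoulli variable with success probability $\exp(-e^{-y-2})$. Thus $\hat\theta_{n1}$ is asymptotically either equal or orthogonal to $\theta_1$. Above the threshold, the factor $1+2/(n-p)$ doubles its variance.

## Appendix

We drop the index $n$ where this is harmless and write $\theta$ for $\theta_1$. The abbreviation w.h.p. means "with probability tending to one", and $C$ denotes a constant.

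We use the Marčenko–Pastur law, the convergence of the norm of a Gaussian matrix [1], the Gaussian Poincaré inequality and the Hanson–Wright inequality [19]. We also use the following published results, in which $W$ is rescaled to have trace $p$.

**(F1)** For fixed $p$, $\sqrt n(W-I_p)$ converges weakly to an orthogonally invariant Gaussian matrix $\Xi$, whose entries above the diagonal are independent $\mathcal N(0,1+2/p)$ variables [20]. If moreover $\delta=\xi/\sqrt n$, then $\hat\theta_{n1}$ converges weakly to the leading eigenvector of $\Xi+\xi\theta\theta'$ [17, Theorem 1(iii)].

**(F2)** If $p\to\infty$ and $p/n\to0$, then the spectral distribution of $\sqrt{n/p}\,(W-I_p)$ converges in probability to the semicircle law on $[-2,2]$, and its extreme eigenvalues converge in probability to $\pm2$ ([11], based on [10]).

**(F3)** If $p/n\to\gamma_0\in(0,1)$ and $W$ is computed from the rows of an $n\times p$ standard Gaussian matrix $Z$, then $\|W-Z'Z/n\|\to_{\rm P}0$ [23, Theorem 2.3].

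**Proof of Proposition 1.** Equation (3) involves only the directions of the observations. We may thus take the $\Sigma^{-1/2}X_{ni}$ to be the rows of a standard Gaussian matrix $Z$. Write $Z=Q(Z'Z)^{1/2}$, where $Q$ is uniform among $n\times p$ matrices with orthonormal columns and is independent of $Z'Z$. If $M$ solves (3) for the rows of $Q$, then $W$ is proportional to $(Z'Z)^{1/2}M(Z'Z)^{1/2}$. Hence, in distribution and up to a common factor,
$$\mu_1,\dots,\mu_p\ \text{ are the eigenvalues of }\ n^{-1}M^{1/2}G'GM^{1/2},\tag{7}$$
where $G$ is an $n\times p$ standard Gaussian matrix independent of $M$. In particular, they are almost surely distinct.

(i) The law of the sample is invariant under orthogonal maps fixing $\theta$, and the law of $W$ is invariant under all orthogonal conjugations. These facts give the two claims.

(ii) Let $y=\hat\lambda(\hat\lambda I_p-W)^{-1}\theta$. Since $\hat\lambda/(\hat\lambda-\mu_j)=1+f_j(\hat\lambda)$, equation (4) gives
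$$\theta'y=1+1/\delta,\qquad \|y\|^2-(\theta'y)^2=\sum_j\omega_jf_j(\hat\lambda)^2-\delta^{-2}.$$
It follows that $Wy=\hat\lambda(y-\theta)=\hat\lambda\Sigma^{-1}y$. Thus $\Sigma^{-1/2}y$ is an eigenvector of $\Sigma^{1/2}W\Sigma^{1/2}$ with eigenvalue $\hat\lambda$. This matrix has the same spectrum as $W+\delta W^{1/2}\theta\theta'W^{1/2}$, so at most one of its eigenvalues exceeds $\mu_1$. The eigenvector is therefore the leading one. Consequently $\tan^2\alpha=(1+\delta)\{\|y\|^2-(\theta'y)^2\}/(\theta'y)^2$, which is (5).

Put $F_k(\lambda)=\sum_j\omega_jf_j(\lambda)^k$. The right side of (5) is $F_2/F_1^2-1$, evaluated at $\hat\lambda$, and $\hat\lambda$ increases with $\delta$. Since $f_j'=-f_j(1+f_j)/\lambda$, the Cauchy–Schwarz inequality gives
$$\Big(\log\frac{F_2}{F_1^2}\Big)'=-\frac2\lambda\Big(\frac{F_3}{F_2}-\frac{F_2}{F_1}\Big)\le0 .$$
This proves the monotonicity.

(iii) Condition on $M$. Let $a_1>\dots>a_p$ be the eigenvalues of the Wishart matrix $M^{1/2}G'GM^{1/2}$, and let $o_1$ be its leading unit eigenvector. Given all its eigenvectors and $a_2,\dots,a_p$, the density of $a_1$ on $(a_2,\infty)$ is proportional to
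$$\psi(a)=a^{(q-1)/2}\,e^{-a\,o_1'M^{-1}o_1/2}\prod_{j\ge2}(a-a_j).$$
The function $a\psi(a)$ vanishes at both ends of this interval, so its derivative integrates to zero. This yields
$$\frac{q+1}2+(p-1)+{\rm E}\sum_{j\ge2}\frac{a_j}{a_1-a_j}=\frac12{\rm E}[a_1o_1'M^{-1}o_1].$$
If $v$ is the leading left singular vector of $GM^{1/2}$, then $\sqrt{a_1}M^{-1/2}o_1=\pm G'v$. Hence $a_1o_1'M^{-1}o_1\le\|G\|^2$. The classical bounds ${\rm E}\|G\|\le\sqrt n+\sqrt p$ and ${\rm Var}\|G\|\le1$ now give
$${\rm E}[p/T]\le\tfrac12\{(\sqrt n+\sqrt p)^2+1\}-\tfrac12(n+p-1)=\sqrt{np}+1.\qquad\square$$

We make two reductions. First, $T$ and the angle defined by (4)–(5) are unchanged when the $\mu_j$ are multiplied by a common factor. We may therefore generate the $\mu_j$ by any construction with the right law up to scale. We then set $\omega_j=N_j^2/\sum_kN_k^2$, with the $N_j$ independent of that construction.

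Second, it suffices to prove each limit along a further subsequence of any subsequence. We may thus assume that $p$ is constant or diverges, that $\gamma\to\gamma_0\in[0,1]$, and that
$$q/L\to c\in[0,\infty],\qquad L:=\log n .$$
Other deterministic sequences will likewise be assumed to have limits, possibly infinite. Note that $c<\infty$ forces $\gamma_0=1$.

Let $I(t)=t-1-\log t$, and let $\tau\in[1,\infty]$ solve $I(\tau)=2/c$. Let $\zeta_{(1)}\ge\dots\ge\zeta_{(n)}$ be the ordered values of independent $\chi^2_q/q$ variables $\zeta_1,\dots,\zeta_n$.

**Lemma 1** *We have $\tau_n\to\tau$. If $c=\infty$, then $\max_i|\zeta_i-1|\to_{\rm P}0$. If $c<\infty$, then $qI(\tau_n)\sim2L$, $q\tau_n\asymp L$, $b_n\asymp q$ and $\zeta_{(1)}/\tau_n\to_{\rm P}1$. In that case, $b_n(\zeta_{(1)}-\tau_n)$ has limiting distribution function $\exp(-e^{-x})$, and $b_n(\zeta_{(1)}-\zeta_{(2)})$ is asymptotically standard exponential.*

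**Proof of Lemma 1.** Chernoff's bound $e^{-qI(t)/2}$ applies to ${\rm P}[\zeta_1>t]$ for $t>1$ and to ${\rm P}[\zeta_1<t]$ for $t<1$. This settles the case $c=\infty$.

Let $c<\infty$. By Stirling's formula, the density $\psi$ of $\zeta_1$ satisfies $\psi(t)\asymp\sqrt q\,t^{-1}e^{-qI(t)/2}$. Moreover,
$$-(\log\psi)'(t)=\frac q2\Big(1-\frac1t\Big)+\frac1t .\tag{8}$$
Integrating $\psi$ over $[t,t+1/q]$ gives ${\rm P}[\zeta_1>t]\ge C^{-1}q^{-1/2}t^{-1}e^{-qI(t)/2}$ for $t\ge1$. Chernoff's bound shows that $qI(\tau_n)\le2L$, whence $q\tau_n=O(L)$. The lower bound then shows that $qI(\tau_n)\sim2L$. The other deterministic claims follow, and so does $b_n\tau_n\to\infty$.

The expression (8) is $b_n(1+o(1))$ for $t=\tau_n+O(1/b_n)$, and it is at least $b_n$ for $t\ge\tau_n$. By dominated convergence, ${\rm P}[\zeta_1>\tau_n+x/b_n]\sim\psi(\tau_n)e^{-x}/b_n$. Comparing with $x=0$ gives $n{\rm P}[\zeta_1>\tau_n+x/b_n]\to e^{-x}$. The points $b_n(\zeta_i-\tau_n)$ thus converge to a Poisson process with intensity $e^{-x}dx$, which proves the remaining claims. $\square$

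When $c<\infty$, we call a random sequence *negligible* if it is $O_{\rm P}(n^{-a})$ for some $a>0$, and we write $\varepsilon_n$ for any such sequence. Multiplication by a power of $L$ preserves negligibility.

**Lemma 2** *Let $\gamma_0=1$. We may take the $\mu_j$ to be the nonzero eigenvalues of*
$$A=\frac1n\sum_{j=1}^pm_jg_jg_j',$$
*where the $g_j$ are independent $\mathcal N(0,I_n)$ vectors, independent of $m_1\ge\dots\ge m_p>0$, and where*
$$(1-e_n)\zeta_{(j+q)}\le m_j\le(1+e_n)\zeta_{(j)}\quad\text{for all }j,\qquad e_n=O_{\rm P}(\sqrt{q/n}).\tag{9}$$
*If $c<\infty$, then also $m_1=\zeta_{(1)}+\varepsilon_n$, and $n^{-1}\sum_jm_j^k={\rm E}\zeta_1^k+\varepsilon_n$ for $k=0,\dots,4$.*

**Proof of Lemma 2.** Let $Y$ be an $n\times q$ standard Gaussian matrix with rows $Y_i'$, and take $\zeta_i=\|Y_i\|^2/q$. Let $H$ be Tyler's estimator for the $Y_i$, scaled to have trace $q$. By (F1) or (F2), or trivially if $q=1$, we have $\|H-I_q\|=O_{\rm P}(\sqrt{q/n})$. Hence
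$$w_i:=Y_i'H^{-1}Y_i/q=\zeta_i\{1+O_{\rm P}(\sqrt{q/n})\}$$
uniformly in $i$. With $D={\rm diag}(w_1,\dots,w_n)$, Tyler's equation reads $nH=Y'D^{-1}Y$. The orthogonal projection onto the column space of $D^{-1/2}Y$ therefore has all diagonal entries equal to $q/n$.

Let the columns of $Q$ be a uniformly chosen orthonormal basis of the kernel of $Y'$. Then $Q$ is uniformly distributed; denote its rows by $Q_i'$. The column space of $D^{1/2}Q$ is the orthogonal complement of that of $D^{-1/2}Y$, so the projection onto it has diagonal entries $p/n$. With $M=Q'DQ=\sum_iw_iQ_iQ_i'$, this says that $w_iQ_i'M^{-1}Q_i=p/n$. Thus $M$ solves (3) for the rows of $Q$.

Let the $m_j$ be the eigenvalues of $M$. Then (7) gives the representation by $A$, and Cauchy's interlacing theorem gives (9).

Now let $c<\infty$. Let $i$ be the index of the largest $\zeta_i$, and put $P=QQ'$. Evaluating the quadratic form of $D$ at the normalized $i$th column of $P$ gives $m_1\ge w_iP_{ii}$. Since $1-P_{ii}=Y_i'(Y'Y)^{-1}Y_i=O_{\rm P}(L/n)$, we get $m_1=\zeta_{(1)}+\varepsilon_n$. The last claim follows from (9), the bound $\zeta_{(1)}=O_{\rm P}(L)$ and Chebyshev's inequality. $\square$

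The next two lemmas use the following construction, for $c<\infty$. Fix $\eta\in(0,1/10)$. Let $\ell=1+\eta$ if $c>0$, and $\ell=\tau_n/8$ if $c=0$. Let $r$ be the number of $m_j$ exceeding $\ell$. Apply Chernoff's bound at $1+\eta/2$ or at $\tau_n/9$, respectively. With (9) and Markov's inequality, it shows that $r/n$ is negligible. Put
$$A_0=\frac1n\sum_{j>r}m_jg_jg_j',\quad\lambda_0=(4+2\eta)\ell,\quad R(\lambda)=(\lambda I_n-A_0)^{-1},\quad h(\lambda)=\frac1n{\rm tr}\,R(\lambda).$$
W.h.p. we have $\mu_{r+1}\le\|A_0\|\le(4+\eta)\ell$. For $\lambda\ge\lambda_0$, the eigenvalues of $R(\lambda)$ then lie in $[1/\lambda,C/\lambda]$, so that
$$1\le\lambda h(\lambda)\le C,\qquad1\le-\lambda h'(\lambda)/h(\lambda)\le C .\tag{10}$$

Let $G_1=(g_1,\dots,g_r)$ and $M_1={\rm diag}(m_1,\dots,m_r)$. By Sylvester's law of inertia, $A$ has as many eigenvalues above $\lambda\ge\lambda_0$ as $n^{-1}M_1^{1/2}G_1'R(\lambda)G_1M_1^{1/2}$ has above one. Suppose that $\lambda$ is a function of $(m_j)$ and $A_0$. Conditionally on these, $G_1$ is standard Gaussian. The Hanson–Wright inequality and a $1/4$-net of the unit sphere of $\mathbb R^r$ give
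$$\|n^{-1}G_1'R(\lambda)G_1-h(\lambda)I_r\|=O_{\rm P}\big(\|R(\lambda)\|\sqrt{r/n}\big)=h(\lambda)\varepsilon_n .$$
For such $\lambda$ and for $j\le r$, we conclude that
$$\mu_j>\lambda\iff m_jh(\lambda)(1+\varepsilon_n)>1,\tag{11}$$
where the rate of $\varepsilon_n$ does not depend on the choice of $\lambda$.

If $0<c<\infty$, then $q\to\infty$. By (9), for each $\epsilon>0$ only $o_{\rm P}(n)$ of the $m_j$ lie outside $[1-\epsilon,1+\epsilon]$. Thus $A$ and $A_0$ each differ from $n^{-1}\sum_jg_jg_j'$ by a matrix of rank $o_{\rm P}(n)$ plus a matrix of norm at most $5\epsilon$, w.h.p. Their spectral distributions therefore converge to the Marčenko–Pastur law on $[0,4]$. In particular,
$$h(\lambda)\to_{\rm P}h_\infty(\lambda):=\tfrac12\big(1-\sqrt{1-4/\lambda}\big)\qquad(\lambda\ge\lambda_0).\tag{12}$$

For all values of $c$, put $x_j=(\mu_j-1-\gamma)/\sqrt\gamma$ and $\mu(x)=1+\gamma_0+\sqrt{\gamma_0}\,x$. Let $\rho$ be the probability law on $[-2,2]$ with density $\sqrt{4-x^2}/(2\pi\mu(x))$. It is the semicircle law if $\gamma_0=0$ and an affine image of the Marčenko–Pastur law otherwise. Its mean is $-\sqrt{\gamma_0}$ and its variance is one.

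**Lemma 3** *Let $p\to\infty$. Scale $W$ to have trace $p$ if $\gamma_0<1$, and as in Lemma 2 if $\gamma_0=1$. If $c>0$, then the empirical distribution of the $x_j$ converges weakly in probability to $\rho$. If $c\ge c_*$, then also $x_1\to_{\rm P}2$ and $x_p=O_{\rm P}(1)$.*

**Proof of Lemma 3.** For $\gamma_0<1$, this follows from (F2) and (F3). If $\gamma_0=1$ and $c=\infty$, Lemmas 1 and 2 give $\max_j|m_j-1|\to_{\rm P}0$, and the claims follow from their Wishart counterparts.

For $0<c<\infty$, the first claim was proved above. If $c_*\le c<\infty$, then $\tau\le2$, so that $m_1h(\lambda_0)\to_{\rm P}\tau h_\infty(\lambda_0)<1$. By (11), $\mu_1\le\lambda_0$ w.h.p. Since $\eta$ is arbitrary and the limiting spectrum has upper edge $4$, we get $\mu_1\to_{\rm P}4$. Finally, $\mu_p>0$ bounds $x_p$ from below. $\square$

**Lemma 4** *Let $c<c_*$, and let $\eta$ be small enough.*

*(a) We have $\mu_1=O_{\rm P}(L)$. W.h.p., $\lambda_0/\mu_1$ is at most a constant smaller than one, and $\mu_1-\mu_2\ge\mu_1L^{-3}/2$.*

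*(b) We have $T=\zeta_{(1)}-1-1/b_n+o_{\rm P}(1/q)$.*

*(c) We have $\sum_j\omega_j\mu_j\to_{\rm P}1$, $\sum_j\omega_j\mu_j^2=2+2/q+o_{\rm P}(1)$ and $\sum_j\omega_j\mu_j^3=O_{\rm P}(1)$.*

**Proof of Lemma 4.** (a) Define $\lambda_*>\lambda_0$ by $m_1h(\lambda_*)=1$. If $c>0$, then $2<\tau<\infty$, and we choose $\eta$ so that $\lambda_0<\tau^2/(\tau-1)$. By (12), $\lambda_*$ exists w.h.p. and converges in probability to $\tau^2/(\tau-1)$. If $c=0$, the bounds $1/\lambda\le h(\lambda)\le1/(\lambda-\lambda_0)$ give $m_1\le\lambda_*\le m_1+\lambda_0$, while $\lambda_0\le0.53\tau_n$. In both cases, $\lambda_*=O_{\rm P}(L)$ and $\lambda_0/\lambda_*$ stays away from one.

Apply (10) and (11) at $\lambda_*(1\pm n^{-a})$, with $a>0$ small. This gives $\mu_1=\lambda_*(1+\varepsilon_n)$.

Since $b_n\zeta_{(1)}=O_{\rm P}(L)$, Lemmas 1 and 2 show that $m_2/m_1\le1-L^{-2}$ w.h.p. At $\lambda=\lambda_*(1-L^{-3})$, (10) then gives $m_2h(\lambda)\le(1-L^{-2})(1+CL^{-3})$. Hence $\mu_2\le\lambda_*(1-L^{-3})$ w.h.p., by (11). This proves (a).

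(b) The $j$th eigenvalue of $A_0$ lies between $\mu_{j+r}$ and $\mu_j$, with $\mu_j=0$ for $j>p$. Also, $f_j(\mu_1)\le2L^3$ for $j\ge2$, by (a). Since $r/n$ is negligible,
$$\frac1T=\frac1n{\rm tr}\{A_0R(\mu_1)\}+\varepsilon_n=\frac1n{\rm tr}\{A_0R(\lambda_*)\}+\varepsilon_n .$$
For $j>r$, let $R_j(\lambda)$ be the resolvent of $A_0-m_jg_jg_j'/n$, and put $h_j(\lambda)=g_j'R_j(\lambda)g_j/n$. The Sherman–Morrison formula gives
$${\rm tr}\{A_0R(\lambda)\}=\sum_{j>r}\frac{m_jh_j(\lambda)}{1-m_jh_j(\lambda)}.$$

W.h.p., all the matrices $A_0-m_jg_jg_j'/n$ have norm at most $(4+\eta)\ell$, and $|{\rm tr}\,R_j-{\rm tr}\,R|\le C$ by interlacing. Apply the Hanson–Wright inequality to $g_j$, conditionally on the other variables. Take a union bound over $j$ and over a grid of mesh $1/n$ in $[\lambda_0,L^2]$. Since $h_j$ is monotone and $h$ is Lipschitz, $\max_{j>r}|h_j(\lambda)-h(\lambda)|$ is negligible uniformly on this interval. Moreover, $m_jh(\lambda_*)=m_j/m_1\le2/3$ for $j>r$, w.h.p. Therefore
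$$\frac1T=\frac1n\sum_{j>r}\frac{m_j}{m_1-m_j}+\varepsilon_n .$$

Write $m=m_1$, which exceeds $2$ w.h.p., and use the identity
$$\frac{(m-1)t}{m-t}=1+\frac{m(t-1)}{m-1}+\frac{m(t-1)^2}{(m-1)^2}+\frac{m(t-1)^3}{(m-1)^2(m-t)} .$$
The moment estimates of Lemma 2 also hold for sums over $j>r$. Up to negligible terms, the averages of $m_j-1$, $(m_j-1)^2$ and $(m_j-1)^4$ are thus $0$, $2/q$ and $O(q^{-2})$. By Hölder's inequality, the average of $|m_j-1|^3$ is $O_{\rm P}(q^{-3/2})$. Hence
$$\frac{m-1}T=1+\frac{2m}{q(m-1)^2}+O_{\rm P}(q^{-3/2}m^{-2}).$$
Since $qm\to_{\rm P}\infty$, inversion gives
$$T=m-1-\frac{2m}{q(m-1)}+O_{\rm P}(q^{-3/2}m^{-1}).$$
The remainder is $o_{\rm P}(1/q)$. Part (b) now follows from $m=\zeta_{(1)}+\varepsilon_n$ and $m/\tau_n\to_{\rm P}1$.

(c) Given $(m_j)$, the means of ${\rm tr}\,A$ and ${\rm tr}\,A^2$ are $\sum_jm_j$ and $(1+n^{-1})\sum_jm_j^2+n^{-1}(\sum_jm_j)^2$. By the Poincaré inequality, their variances are $O(m_1^2)$ and $O(m_1^4)$. Also, $\mu_j\le5m_j$ for all $j$, w.h.p. Lemma 2 then gives the three claims with $1/p$ in place of $\omega_j$. Since $\mu_1=O_{\rm P}(L)$, Chebyshev's inequality shows that passing to the weights $\omega_j$ changes these averages by negligible amounts. $\square$

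**Proof of Proposition 2.** Let $c<c_*$. Then $\delta_n^*=\tau_n-1+o(1/q)=O(L)$, and $f_2(\mu_1)\le2L^3$ w.h.p. All claims follow from Lemmas 1 and 4.

Let $c\ge c_*$, so that $\delta_n^*\sim\sqrt\gamma$. For $j\ge2$, put $u_j=\sqrt\gamma f_j(\mu_1)=\mu_j/(x_1-x_j)$. By Lemma 3, for each fixed $K$,
$$\frac1p\sum_{j\ge2}\min(u_j,K)\to J_K:=\int\min\Big(\frac{\mu(x)}{2-x},K\Big)\rho(dx)$$
in probability and in mean. As $K\to\infty$,
$$J_K\uparrow\int_{-2}^2\frac{\sqrt{4-x^2}}{2\pi(2-x)}\,dx=1 .$$
On the other hand, Proposition 1(iii) gives ${\rm E}[p^{-1}\sum_{j\ge2}u_j]\le1+o(1)$. Subtracting, we obtain
$$\limsup_n\ {\rm E}\Big[\frac1p\sum_{j\ge2}(u_j-K)_+\Big]\le1-J_K .$$
Letting $K\to\infty$ shows that $\sqrt\gamma/T=p^{-1}\sum_{j\ge2}u_j\to_{\rm P}1$. Since $u_2\le K+(u_2-K)_+$, it also shows that $u_2/p\to_{\rm P}0$. $\square$

**Proof of Theorem 1.** (i) By Proposition 1(i), $B_n'\hat\theta_{n1}/\cos\alpha=(\tan\alpha)B_n'U_n$, and the two factors are independent. It therefore suffices to prove that
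$$\frac{\tan^2\alpha}{\sigma_n^2}\to_{\mathcal D}\chi^2_{p-1}\ \text{ if $p$ is fixed},\qquad\frac{\tan^2\alpha}{p\sigma_n^2}\to_{\rm P}1\ \text{ if }p\to\infty .\tag{13}$$
Let $d=\lim\delta/\sqrt\gamma\in(1,\infty]$, and let $\nu_n$ put mass $\omega_j$ at $x_j$. If $p\to\infty$ and $c>0$, then $\nu_n\to\rho$ weakly in probability, by Lemma 3 and Chebyshev's inequality. We distinguish three cases.

*Case 1: $c\ge c_*$ and $d<\infty$.* Here $p$ and $q$ diverge. Let $s(z)=(z-\sqrt{z^2-4})/2$. Since $\mu(x)\rho(dx)$ is the semicircle law, we have, for $z>2$,
$$\int\frac{\mu(x)}{z-x}\rho(dx)=s(z),\qquad\int\frac{\mu(x)^2}{(z-x)^2}\rho(dx)=-\mu(z)s'(z)-\sqrt{\gamma_0}\,s(z).$$
With $\hat z=(\hat\lambda-1-\gamma)/\sqrt\gamma$, equation (4) reads $\sum_j\omega_j\mu_j/(\hat z-x_j)=\sqrt\gamma/\delta$. The left side is a decreasing function of $\hat z$. Since $x_1\to_{\rm P}2$, this function converges to $s$ at each $z>2$. Hence $\hat z\to_{\rm P}d+1/d$, the point at which $s=1/d$ and $-s'=1/(d^2-1)$. Then (5) gives
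$$(1+\delta)\tan^2\alpha\to_{\rm P}\frac{d^2\mu(d+1/d)}{d^2-1}-d\sqrt{\gamma_0}-1=\frac{(1+d\sqrt{\gamma_0})^2}{d^2-1}.$$
This is also the limit of $(1+\delta)p\sigma_n^2$, which proves (13).

*Case 2: $c\ge c_*$ and $d=\infty$.* This case includes fixed $p$, for which we scale $W$ to have trace $p$. Put
$$\bar\mu=\sum_j\omega_j\mu_j,\qquad v=\sum_j\omega_j(\mu_j-\bar\mu)^2,\qquad\Delta=\mu_1-\mu_p.$$
By (F1) or Lemma 3, $\bar\mu\to_{\rm P}1$ and $\Delta=O_{\rm P}(\sqrt\gamma)=o_{\rm P}(\delta)$. Equation (4) implies that $\hat\lambda-\mu_1\le\delta\bar\mu\le\hat\lambda-\mu_p$. Thus $\hat\lambda-\mu_j=\delta(1+o_{\rm P}(1))$ uniformly in $j$, and $\hat\lambda=(1+\delta)(1+o_{\rm P}(1))$.

The right side of (5) is the variance of the $\delta f_j(\hat\lambda)$ under the weights $\omega_j$. Hence
$$(1+\delta)\tan^2\alpha=\frac12\sum_{i,j}\omega_i\omega_j\frac{\delta^2\hat\lambda^2(\mu_i-\mu_j)^2}{(\hat\lambda-\mu_i)^2(\hat\lambda-\mu_j)^2}=(1+o_{\rm P}(1))\frac{(1+\delta)^2}{\delta^2}\,v .$$
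For fixed $p$, the variable $v$ is distributed as $\|(I_p-\theta\theta')W\theta\|^2$, so $nv\to_{\mathcal D}(1+2/p)\chi_{p-1}^2$ by (F1). For $p\to\infty$, the ratio $v/\gamma$ is the variance of $\nu_n$, which tends to one in probability. In both situations (13) follows.

*Case 3: $c<c_*$.* Let $E^+=\{\delta\ge T(1+L^{-2})\}$. We show that, for an arbitrary sequence $\delta_n$,
$$\tan^2\alpha=p\sigma_n^2(1+o_{\rm P}(1))\quad\text{on }E^+.\tag{14}$$
This suffices, because ${\rm P}[E^+]\to1$ under the assumptions of (i), by Proposition 2. We may assume that $\delta\to d\ge\tau-1$, since otherwise ${\rm P}[E^+]\to0$.

Recall that $T=O_{\rm P}(L)$ and that $f_j(\mu_1)\le2L^3$ for $j\ge2$, w.h.p. Chebyshev's inequality then gives
$$\sum_{j\ge2}\omega_jf_j(\mu_1)=(1+\varepsilon_n)/T .\tag{15}$$
At $\lambda=\mu_1(1+L^{-6})$, Lemma 4(a) gives $f_j(\lambda)\ge(1-2L^{-3})f_j(\mu_1)$ for $j\ge2$. On $E^+$, the left side of (4) therefore exceeds one at this point, w.h.p. Hence $\hat\lambda>\mu_1(1+L^{-6})$.

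Equation (4) also gives $\hat\lambda\ge\delta\sum_j\omega_j\mu_j$. By Lemma 4(a) and (c), it follows that on $E^+$
$$\delta f_j(\hat\lambda)=\frac\delta{\hat\lambda}\,\frac{\mu_j}{1-\mu_j/\hat\lambda}=O_{\rm P}(L^7)$$
uniformly in $j$. Since $\sum_{j\le r}\omega_j$ is negligible, the indices $j\le r$ contribute negligibly to (4) and (5). For $j>r$ we have $\mu_j\le\lambda_0$, so that $\mu_j/\hat\lambda$ stays away from one.

If $d<\infty$, then $c>0$. The restriction of $\nu_n$ to the indices $j>r$ converges to $\rho$. Its support lies below $\lambda_0-2+o(1)$, and $\lambda_0-2<\tau^2/(\tau-1)-2\le d+1/d$. The computation of Case 1 thus applies to this restriction and gives (14).

If $d=\infty$, then $\hat\lambda\to_{\rm P}\infty$, and $\delta f_j(\hat\lambda)=(\delta/\hat\lambda)\mu_j\{1+O(\mu_j/\hat\lambda)\}$ for $j>r$. Lemma 4(c) remains true for sums over $j>r$. Equation (4) now gives $\delta/\hat\lambda=1+o_{\rm P}(1)$, and (5) gives
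$$(1+\delta)\tan^2\alpha=1+2/q+o_{\rm P}(1).$$
Since $(1+\delta)p\sigma_n^2=1+2/q+o(1)$, this is again (14).

(ii) Let $\kappa=\lim\delta/\delta_n^*\in[0,1)$. Note that $\delta_n^*=o(p)$, and hence $\beta_n=o(p)$. Both laws to be compared are invariant under the orthogonal maps fixing $\theta$. Their distance therefore equals the distance between the corresponding laws of $p\cot^2\alpha/(1+\delta)$. For $\Gamma_n$, this variable is a $\chi_1^2$ variable times an independent factor that converges in probability to $(1-\kappa)^{-2}$. It thus suffices to show that
$$d_{\rm TV}\Big(\frac{p\cot^2\alpha}{1+\delta},\ \frac{\chi_1^2}{(1-\kappa)^2}\Big)\to0 .\tag{16}$$

We condition on $(\mu_j)$ and $N_2,\dots,N_p$, so that only $t=N_1^2$ remains random. For $j\ge2$, put $\varphi_j=\delta f_j(\mu_1)$. Proposition 2(i) gives $p^{-1}\sum_{j\ge2}\varphi_j\to_{\rm P}\kappa$ and $\max_j\varphi_j=\varphi_2=o_{\rm P}(p)$. Hence $p^{-2}\sum_{j\ge2}\varphi_j^2\to_{\rm P}0$, and Chebyshev's inequality gives $p^{-1}\sum_{j\ge2}N_j^2\varphi_j\to_{\rm P}\kappa$.

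Parametrize $\lambda=\mu_1(1+\delta y/p)$. Then
$$\delta f_1(\lambda)=\frac py,\qquad\delta f_j(\lambda)=\frac{\varphi_j}{1+y(\delta+\varphi_j)/p}\quad(j\ge2).$$
Define
$$S_0=\frac1p\sum_{j\ge2}N_j^2,\qquad S_1(y)=\frac1p\sum_{j\ge2}N_j^2\,\delta f_j(\lambda),\qquad S_2(y)=\frac1{p^2}\sum_{j\ge2}N_j^2\{\delta f_j(\lambda)\}^2.$$
Since $(\delta+\varphi_2)/p\to_{\rm P}0$, these converge in probability to $1$, $\kappa$ and $0$, uniformly for $y$ in bounded subsets of $\mathbb C$. Equations (4) and (5) become
$$t=t_n(y):=\frac{y\{S_0-S_1(y)\}}{1-y/p}$$
and
$$\frac{p\cot^2\alpha}{1+\delta}=k_n(y):=y\Big\{\frac{t_n(y)/y+yS_2(y)}{S_0+t_n(y)/p}-\frac yp\Big\}^{-1}.$$

On any fixed disc, the functions $t_n$ and $k_n$ are holomorphic w.h.p. They converge uniformly in probability to $(1-\kappa)y$ and $y/(1-\kappa)$. By Cauchy's estimates, their derivatives converge as well. The root of (4) is unique. So, on each compact subinterval of $(0,\infty)$, the map $t\mapsto p\cot^2\alpha/(1+\delta)$ equals $k_n\circ t_n^{-1}$ w.h.p. It converges in probability, in the $C^1$ norm, to $t\mapsto t/(1-\kappa)^2$.

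Since $t\sim\chi_1^2$, the change of variables formula and Scheffé's lemma show that the conditional total variation distance in (16) tends to zero in probability. Taking expectations proves (16).

(iii) Here $\delta\sim\sqrt\gamma$. For any $d>1$, the monotonicity in Proposition 1(ii) lets us compare with the spike $d\sqrt\gamma$. Part (i) then gives $\tan^2\alpha\ge(1+o_{\rm P}(1))/(d^2-1)$. Let $d\downarrow1$.

(iv) The limit of ${\rm P}[\delta>T]$ follows from Proposition 2(ii). Let $E^-=\{\delta\le T(1-L^{-2})\}$. Outside $E^+\cup E^-$ we have $b_n|T-\delta|\le b_nTL^{-2}=O_{\rm P}(1/L)$. The limit law in Proposition 2(ii) is continuous, so ${\rm P}[E^+\cup E^-]\to1$.

On $E^+$, (14) gives $\cos^2\alpha=1-1/\delta+o_{\rm P}(1)$. Indeed, $p\sigma_n^2\sim1/(\delta-1)$ if $c>0$, whereas $\delta\to\infty$ and $p\sigma_n^2\to0$ if $c=0$.

On $E^-$, equations (4) and (15) give, w.h.p.,
$$\omega_1\delta f_1(\hat\lambda)\ge1-\delta\sum_{j\ge2}\omega_jf_j(\mu_1)\ge L^{-2}/2 .$$
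By (5), $(1+\delta)\tan^2\alpha\ge L^{-4}/(4\omega_1)-1$. Since $\omega_1=O_{\rm P}(1/n)$ and $\delta\le T=O_{\rm P}(L)$, we conclude that $\cos\alpha=o_{\rm P}(1)$ on $E^-$. $\square$

**Proof of Corollary 1.** (i) Assume both conditions. If $c>0$, then $\delta/\delta_n^*\to\infty$ and $p\sigma_n^2\to0$, so (13) gives consistency. If $c=0$, consistency follows from Theorem 1(iv) with $x=\infty$.

Conversely, assume consistency. We first check that consistency fails along every subsequence for the spike $K\sqrt\gamma$, with $K$ large and fixed.

- If $p$ is fixed, this follows from (F1), because $\theta$ is almost surely not an eigenvector of $\Xi+\xi\theta\theta'$.
- If $p\to\infty$ and $c>0$, Theorem 1(i) gives $\tan^2\alpha\ge(1+o_{\rm P}(1))/K^2$.
- If $c=0$, Theorem 1(ii) gives $\cos\alpha\to_{\rm P}0$.

By monotonicity, consistency therefore forces $\delta/\sqrt\gamma\to\infty$. If $c>0$, it follows that $q(\delta-\delta_n^*)\sim q\delta\to\infty$, because $q\sqrt\gamma\ge\sqrt{pq/n}\ge1/\sqrt2$. If $c=0$, Theorem 1(iv) forces $x=\infty$, and $b_n\asymp q$.

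(ii) Let $\delta/\sqrt\gamma\to0$. For $p\to\infty$, (16) shows that $p\cot^2\alpha$ converges in total variation to $\chi_1^2$, as it does under the uniform law. For fixed $p$, we may assume the sample Gaussian. Its Kullback–Leibler divergence from a spherical sample is then $O(n\delta^2)=o(1)$, and for a spherical sample $\hat\theta_{n1}$ is exactly uniform.

Conversely, suppose that $\delta\ge\epsilon\sqrt\gamma$ along a subsequence, with $\epsilon\in(0,1)$. By monotonicity, $\cos^2\alpha$ is stochastically at least its value for the spike $\epsilon\sqrt\gamma$. If $p\to\infty$, that spike has $\liminf\beta_n>1$, because $\delta_n^*=\sqrt\gamma$ eventually unless $\gamma\to1$. Theorem 1(ii) then gives $\liminf{\rm P}[p\cos^2\alpha>1]>{\rm P}[\chi_1^2>1]$, which excludes uniformity.

If $p$ is fixed, let $v_\xi$ be the leading eigenvector of $\Xi+\xi\theta\theta'$. For $\xi=\epsilon\sqrt p$, we have almost surely
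$$\xi(\theta'v_\xi)^2\ge\lambda_{\max}(\Xi+\xi\theta\theta')-\lambda_{\max}(\Xi)>\xi(\theta'v_0)^2.$$
The last inequality is strict because $v_0$ is not an eigenvector of $\Xi+\xi\theta\theta'$. By (F1), $\liminf{\rm E}\cos^2\alpha>{\rm E}(\theta'v_0)^2=1/p$, which again excludes uniformity. $\square$

## References

1. Bai, Z., Silverstein, J.W.: Spectral Analysis of Large Dimensional Random Matrices, 2nd edn. Springer, New York (2010)
2. Baik, J., Ben Arous, G., Péché, S.: Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab. **33**, 1643–1697 (2005)
3. Bao, Z., Wang, D., Zhu, Y.: Eigenvector distribution of random matrices under critical finite-rank deformations. arXiv:2605.30779 (2026)
4. Benaych-Georges, F., Nadakuditi, R.R.: The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv. Math. **227**, 494–521 (2011)
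5. Bloemendal, A., Knowles, A., Yau, H.-T., Yin, J.: On the principal components of sample covariance matrices. Probab. Theory Related Fields **164**, 459–552 (2016)
6. Bocchi, D., Biroli, G., Cammarota, C., Ricci-Tersenghi, F.: Discontinuous BBP transitions. arXiv:2604.27992 (2026)
7. Casazza, P.G., Fickus, M., Mixon, D.G., Peterson, J., Smalyanau, I.: Every Hilbert space frame has a Naimark complement. arXiv:1104.0810 (2011)
8. Couillet, R.: Robust spiked random matrices and a robust G-MUSIC estimator. J. Multivariate Anal. **140**, 139–161 (2015)
9. Ding, X., Xie, J., Yu, L., Zhou, W.: Extreme eigenvalues of sample covariance matrices under generalized elliptical models with applications. arXiv:2303.03532 (2023)
10. Dümbgen, L.: On Tyler's M-functional of scatter in high dimension. Ann. Inst. Statist. Math. **50**, 471–491 (1998)
11. Frahm, G., Glombek, K.: Semicircle law of Tyler's M-estimator for scatter. Statist. Probab. Lett. **82**, 959–964 (2012)
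12. Haff, L.R.: An identity for the Wishart distribution with applications. J. Multivariate Anal. **9**, 531–544 (1979)
13. Kent, J.T., Tyler, D.E.: Maximum likelihood estimation for the wrapped Cauchy distribution. J. Appl. Statist. **15**, 247–254 (1988)
14. Lau, L.C., Ramachandran, A.: Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751 (2025)
15. Paindaveine, D., Remy, J., Verdebout, T.: Sign tests for weak principal directions. Bernoulli **26**, 2987–3016 (2020)
16. Paindaveine, D., Remy, J., Verdebout, T.: Testing for principal component directions under weak identifiability. Ann. Statist. **48**, 324–345 (2020)
17. Paindaveine, D., Verdebout, T.: On the asymptotic behavior of the leading eigenvector of Tyler's shape estimator under weak identifiability. In: Robust and Multivariate Statistical Methods: Festschrift in Honor of David E. Tyler. Springer, Cham (2023)
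18. Paul, D.: Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statist. Sinica **17**, 1617–1642 (2007)
19. Rudelson, M., Vershynin, R.: Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. **18**, no. 82 (2013)
20. Tyler, D.E.: A distribution-free M-estimator of multivariate scatter. Ann. Statist. **15**, 234–251 (1987)
21. Wang, Z., Yang, Q., Han, X.: Robust inference for spiked eigenspace under elliptical distributions. arXiv:2611.00538 (2026)
22. Xu, X., Wen, M., Feng, L.: Two-sample tests for principal eigenvalues and eigenvectors in high-dimensional elliptical factor models. arXiv:2609.37906 (2026)
23. Zhang, T., Cheng, X., Singer, A.: Marčenko–Pastur law for Tyler's M-estimator. J. Multivariate Anal. **149**, 114–123 (2016)
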